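# Limits of Interaction Detection and the Value of Heredity in the Unreplicated ANOVA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-way table with one observation per cell leaves no degrees of freedom for error once interactions are included. Post and Bondell proposed to study such tables by collapsing levels under a heredity constraint. This paper finds how much that structure can do for detecting interaction, by any procedure, when the errors are Gaussian with unknown variance. Suppose an $a\times b$ table of means has at most $K<a$ distinct rows. If $a\le b$ or $3K\le b$, the smallest reliably detectable interaction sum of squares, in units of the error variance, has order $a\sqrt{b\log\{a/(a-K)\}}$. Heredity does not improve this rate, which for $K\le a/2$ is $\sqrt a$ times that of the oracle $F$ test. We also obtain the exact asymptotic minimax power when $K\to\infty$ and $K=o(\min(a,b))$, and the exact threshold when $K=a-1\to\infty$. Heredity can help if it is strengthened so that main effect differences bound interaction differences. For fixed $K$ and $b\ge3K$, the rate is then $\sqrt b+\min\{\sqrt{ab},\,a^{1-1/K}b^{1/(2K)}\}$.

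# 1 Introduction

Consider an experiment that crosses two factors and observes each combination once. Least squares cannot separate interaction from error in this design. However, if two levels of a factor have the same cell means, their observations are replicates. The difficulty is that the analyst does not know which levels these are.

Several penalized methods search for equal levels, including CAS-ANOVA (Bondell and Reich, 2009) and SCOPE (Stokell, Shah and Tibshirani, 2021) for additive models. The GASH-ANOVA procedure of Post and Bondell (2013) treats the interaction model. It is built around a heredity principle: levels with equal main effects should also have equal interactions. Its oracle theory concerns a fixed table with growing replication. Post and Bondell also propose an unweighted version for investigating interactions without replication, and give no theory for that case.

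Tests of additivity for unreplicated tables include those of Tukey (1949), Mandel (1961), Johnson and Graybill (1972) and Boik (1993). The test of Franck, Nielsen and Osborne (2013) looks for two hidden groups of rows. We know of no minimax theory for tables with collapsed levels, and the closest results come from neighboring problems. Verzelen and Arias-Castro (2017) study the detection of two Gaussian clusters. Banks et al. (2018) bound the threshold for $K$ balanced clusters with random centers, with known variance and with $K$ and $a/b$ fixed. Cai and Ma (2013) find the Frobenius rate for testing a covariance matrix. Onatski, Moreira and Hallin (2014) allow unknown variance and a fixed number of covariance spikes. They show that John's (1971) sphericity test, which is Boik's test in our setting, falls below the power envelope. These results do not cover the worst case over tables with exact ties, a growing number of classes and unknown variance.

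This paper gives matching upper and lower bounds for that problem when $a\le b$ or $3K\le b$. The lower bounds apply to GASH-ANOVA with any weights and tuning, and to any method that might replace it. They show that heredity alone does not recover the performance of an oracle. For a fixed number of classes, we then find the precise order of improvement that a quantitative form of heredity provides.

Section 2 sets up the problem and section 3 describes the tests. Section 4 states the results, and section 5 discusses their scope. The proofs are in the appendix.

# 2 Notation and Heredity

## 2.1 Notation

Let factors A and B have $a\ge3$ and $b\ge2$ levels. We observe

$$y_{ij}=\mu_{ij}+\sigma z_{ij},\qquad \mu_{ij}=\mu+\alpha_i+\beta_j+(\alpha\beta)_{ij},$$

with the sum to zero constraints. The $z_{ij}$ are independent standard normal and $\sigma>0$ is unknown. The size of the interaction is

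$$\rho=\sigma^{-2}\sum_{i,j}(\alpha\beta)_{ij}^2 .$$

Fix $\gamma\in(0,1/2)$. A test, possibly randomized, has level $\gamma$ if it rejects with probability at most $\gamma$ whenever $\rho=0$. For a class $\mathcal C$ of tables of means, let $\Pi(r,\mathcal C)$ be the supremum over such tests of the worst power on $\{(\mu_{ij})\in\mathcal C,\ \sigma>0,\ \rho\ge r\}$. The detection limit is

$$\rho^*(\mathcal C)=\inf\{r:\Pi(r,\mathcal C)\ge1-\gamma\}.$$

Any estimator defines a test, which rejects when its fitted table is not additive. Thus lower bounds on $\rho^*$ also limit structural identification.

## 2.2 Collapsed Levels and Heredity

Let $2\le K\le a-1$, and write $m=a-K$ and $d=b-1$. We use three nested classes.

- $\mathcal M_K$ contains the tables with at most $K$ distinct rows.
- $\mathcal H_K\subset\mathcal M_K$ contains the hereditary tables. In these, two levels of either factor that have equal main effects have equal cell means.
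- $\mathcal H_K(H)\subset\mathcal H_K$ contains the tables that are *hereditary with margin* $H>0$. This means that $\max_j|(\alpha\beta)_{ij}-(\alpha\beta)_{i'j}|\le H|\alpha_i-\alpha_{i'}|$ for all $i,i'$, and likewise for factor B.

GASH-ANOVA penalizes the largest element of a group made up of one main effect difference and its interaction differences. In our parametrization, $H=1$ says that the main effect difference attains this maximum.

Two standard calculations give benchmarks. If $\sigma$ is known, the $\chi^2$ test detects $\rho$ of order $\sqrt{ab}$. If the $K$ classes are known, the oracle $F$ test uses the variation within classes as error and detects $\rho$ of order $\sqrt{abK/m}$.

# 3 Tests for Interaction

## 3.1 Tests Based on Residuals

Let $p=\min(a,b)-1$ and $q=\max(a,b)-1$. Let $R$ be the residual table from the additive fit, written as a $p\times q$ matrix in orthonormal contrast bases. Matrix norms are Frobenius norms unless marked otherwise. Boik's test is equivalent to rejecting for large values of

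$$T_1=\frac{pq\,Q(R)}{2\|R\|^4},\qquad Q(R)=\operatorname{tr}\{(RR^T)^2\}-\kappa\|R\|^4,\qquad \kappa=\frac{p+q+1}{pq+2}.$$

This statistic handles tables with few classes. For tables with few ties, let $w_i\in\mathbb R^d$ be row $i$ of the data in an orthonormal contrast basis, and use

$$T_2=\max_{i<i'}\|w_i-w_{i'}\|^2\Big/\min_{i<i'}\|w_i-w_{i'}\|^2 .$$

Between these extremes there may be many ties, none of which is visible alone. Arrange the rows at random in $\lfloor a/4\rfloor$ quadruples, each made of two couples. A quadruple $(i_1,i_2,i_3,i_4)$ gives the two contrasts

$$\{(w_{i_1}-w_{i_2})\pm(w_{i_3}-w_{i_4})\}/2 .$$

Multiply all contrasts by the same Haar distributed orthogonal matrix, and let $x_k\in\{\pm1\}^d$ be the signs of the $k$th result. With $\theta=\{\log(ea/m)/d\}^{1/2}$, define

$$T_3=\sum_{k<l}\omega(x_k,x_l),\qquad \omega(x,x')=\tfrac12\prod_j(1+\theta x_jx'_j)+\tfrac12\prod_j(1-\theta x_jx'_j)-1 .$$

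All three statistics take polynomial time to compute. Their null distributions are free of parameters, so critical values can be simulated.

## 3.2 Tests That Use Main Effects

Let $y_i\in\mathbb R^b$ be the full $i$th row and let $\hat\sigma^2=\|R\|^2/(pq)$. The *closest pair test* rejects for small values of

$$T_4=\min_{i<i'}\|y_i-y_{i'}\|^2/(2b\hat\sigma^2).$$

The *polynomial test* regresses each column of the residual table on a polynomial of degree $N=K2^{K-1}$ in the row means. It uses the pooled $F$ statistic with $Nd$ and $(a-1-N)d$ degrees of freedom. Degree one would give Mandel's test. The level is exact because the row means are independent of the residuals (Milliken and Graybill, 1970).

# 4 Minimax Properties

**Theorem 1:** Suppose that $a\le b$ or $3K\le b$, and let

$$\psi=a\sqrt{b\log\frac{a}{a-K}} .$$

There are constants $c,C>0$, depending only on $\gamma$, such that:

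- a) $\rho^*(\mathcal H_K)\ge c\psi$.
- b) $\rho^*(\mathcal M_K)\le C\psi$. This bound is attained by combining $T_1,T_2,T_3$, each at level $\gamma/3$.

Hence the rate is the same with and without heredity. For $K\le a/2$ it has order $\sqrt{abK}$. This is $\sqrt K$ times the benchmark for known variance and $\sqrt a$ times the benchmark for known classes.

The next theorem gives exact constants in two regimes. Let $\Phi$ be the standard normal distribution function and let $z_\gamma=\Phi^{-1}(1-\gamma)$.

**Theorem 2:** The following hold for both $\mathcal C=\mathcal M_K$ and $\mathcal C=\mathcal H_K$.

- a) Suppose $K\to\infty$, $K/\min(a,b)\to0$ and $r^2/(2abK)\to\delta\in(0,\infty)$. Then $\Pi(r,\mathcal C)\to\Phi(\delta-z_\gamma)$, and Boik's test attains this limit.
- b) Suppose $K=a-1$ and $a\to\infty$, with $b\ge2$ arbitrary. Let $x=r/\{(a-1)(b-1)\}$ and $\Psi(x)=\log(1+x)-x/(1+x)$. For fixed $\epsilon\in(0,4)$,

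$$\Pi(r,\mathcal C)\to\begin{cases}1&\text{if } b\Psi(x)\ge(4+\epsilon)\log a,\\ \gamma&\text{if } b\Psi(x)\le(4-\epsilon)\log a.\end{cases}$$

The closest pair test attains the first limit in b).

The power in a) agrees formally with the formula of Onatski, Moreira and Hallin (2014) for John's test with finitely many spikes. The new conclusion is that, as $K$ grows, no test does better in the worst case, even one that searches over all groupings of the levels.

The threshold in b) is $r\sim a\sqrt{8b\log a}$ when $b/\log a\to\infty$. For fixed $b$ it is $r=a^{1+4/b+o(1)}$. Thus Theorem 1 cannot hold without some restriction on the shape of the table.

**Theorem 3:** Fix $K\ge2$ and $H>0$. For all $a>K$ and $b\ge3K$,

$$\rho^*\{\mathcal H_K(H)\}\asymp\sqrt b+\min\left\{\sqrt{ab},\ a^{1-1/K}b^{1/(2K)}\right\},$$

with constants depending only on $K,H,\gamma$. The lower bound holds even if $\sigma$ is known.

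As $a\to\infty$, a margin therefore improves the order exactly when $b\gg a^{(K-2)/(K-1)}$. It gives the oracle order $\sqrt b$ exactly when $b\gtrsim a^2$. In a square table, the orders are $a$ under heredity, $a^{1-1/(2K)}$ under heredity with a margin, and $a^{1/2}$ for the oracle.

# 5 Discussion

Collapsed levels can stand in for replication, and even one unknown tie makes large interactions detectable. Qualitative heredity adds nothing in the worst case, because distinct main effects can be too close to reveal the classes. With a margin the row means become informative, although their value declines as the number of classes grows.

The results concern Gaussian errors and use the ties of only one factor. Apart from Theorem 2 b), we have not determined the rate when both $a>b$ and $K>b/3$. Theorem 3 does not track the dependence of its constants on $K$, and the polynomial degree was chosen to simplify the proof. We make no claim that GASH-ANOVA itself attains these limits.

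# 6 Appendix

Constants $c,C$ may change from line to line. "With high probability" means that the failure probability can be made any prescribed small number by adjusting constants. In upper bounds we take $\sigma=1$, let $g_i\in\mathbb R^d$ be interaction row $i$ in the contrast basis, and put $s=\rho/a$. Thus $\sum g_i=0$ and $\sum\|g_i\|^2=as$.

The lower bounds use the second moment method and its truncated form (Ingster and Suslina, 2003). Let $L$ be the likelihood ratio of a mixture of alternatives to a null law, or to a mixture of null laws. Every level $\gamma$ test has average power at most

$$\gamma+E_0|L-1|\le\gamma+(E_0L^2-1)^{1/2}.$$

It therefore suffices to make this bound close to $\gamma$ while the prior puts probability close to one on the required alternatives.

## Three Lemmas

The first lemma is needed with its exact constant. The general Gaussian comparison of Tropp (2012) loses a factor depending on the rank. Infinitesimal rotations were applied to the same linear statistic by Meckes (2008).

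**Lemma 1:** If $O$ is Haar distributed on the $b\times b$ orthogonal group and $A$ has rank at most $b/2$, then $Ee^{\operatorname{tr}(AO)}\le e^{\|A\|^2/(2b)}$.

**Proof:** By the singular value decomposition it suffices to consider $F=\sum_{i\le b/2}s_iO_{ii}$. The function $\log Ee^F-\|s\|^2/(2b)$ tends to $-\infty$ as $\|s\|\to\infty$. If the claim fails, it has a maximum at some $s\ne0$. By symmetry take $s_1,\dots,s_k>0$ and the other coordinates zero.

Let $E_s$ denote expectation under the law tilted by $e^F$. Stationarity gives $E_sO_{ii}=s_i/b$ for $i\le k$. For $i\le k<l$, rotate columns $i$ and $l$ in $E(O_{il}e^F)$ and differentiate at angle zero. Invariance gives $E_sO_{ii}=s_iE_sO_{il}^2$, so $E_sO_{il}^2=1/b$. Since rows have unit length, the upper left $k\times k$ block $X$ satisfies

$$E_s\|X\|^2=k^2/b=E\|X\|^2.\tag{1}$$

We can write $X=U\operatorname{diag}(\tau)V^T$, with $U,V$ Haar and $U,V,\tau$ independent. As $b\ge2k$, the density of $\tau$ on $1>\tau_1>\dots>\tau_k>0$ is proportional to

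$$\prod_{i<j}(\tau_i^2-\tau_j^2)\prod_i(1-\tau_i^2)^{(b-2k-1)/2}$$

(Eaton, 1989). Its support is a lattice and its logarithm has nonnegative mixed partial derivatives. Under such a density, increasing functions have nonnegative covariance (Karlin and Rinott, 1980).

Now

$$E(e^F\mid\tau)=E(\cosh F\mid\tau)=\frac{\|s\|^2\|\tau\|^2}{2k^2}+E(\cosh F-F^2/2\mid\tau).$$

The last term is convex and even in each $\tau_i$, so it is nondecreasing. Hence $\operatorname{Cov}(\|X\|^2,e^F)>0$, which contradicts (1). ∎

We next define a *layered prior*. Let $K\le\min(a,b/2+1)$, $1\le n\le K$ and $0<t\le1/2$. Put

$$J=\lceil a/n\rceil,\qquad a'=Jn,\qquad D=(K-1)^2,\qquad v=bt^2 .$$

Let $u_1,\dots,u_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex. They sum to zero, and $K^{-1}\sum u_ku_k^T=I/(K-1)$.

Divide $a'$ rows into $J$ layers of size $n$. Independently in each layer, give the rows distinct labels $z(i)\in\{1,\dots,K\}$ uniformly at random. Let $V$ consist of $K-1$ rows of a Haar orthogonal $b\times b$ matrix. Row $i$ has mean

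$$M_i=\{bt(1-t^2)\}^{1/2}u_{z(i)}^TV,$$

and $\sigma^2=1-t$. Keep the first $a$ rows. The null has independent $N(0,1)$ entries. Finally, add $j$ to column $j$ under both hypotheses. This leaves $E_0L^2$ unchanged and puts the table in $\mathcal H_K$ almost surely.

For two independent labelings $z,z'$, let $\xi_j=\sum_{i\in\text{layer }j}u_{z(i)}u_{z'(i)}^T$ and $S=\sum_{j<j'}\langle\xi_j,\xi_{j'}\rangle$. The $\xi_j$ are independent and centered, and

$$\|\xi_j\|^2=w:=n+n(n-1)/D\le2n .$$

**Lemma 2:** For the layered prior,

$$E_0L^2\le\exp\left\{\frac{a'v^2}{2b}+\frac{va'(n-1)}{2D}\right\}Ee^{vS}.\tag{2}$$

If $\lambda>0$ and $8e^{8\lambda J}\lambda a'/D\le1$, then

$$Ee^{\lambda S}\le\exp(8e^{8\lambda J}\lambda^2a'^2/D).\tag{3}$$

**Proof:** Deleting rows cannot increase $E_0L^2$, so keep all $a'$ rows. Gaussian integration, with $M'$ an independent copy of $M$, gives

$$E_0L^2=(1-t^2)^{-a'b/2}E\exp\frac{2\langle M,M'\rangle-t\|M\|^2-t\|M'\|^2}{2(1-t^2)} .$$

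Here $\|M\|^2=a'bt(1-t^2)$, and $V'V^T$ is a corner of a Haar matrix. Write $\Xi_j=\xi_1+\dots+\xi_j$. Lemma 1 and $-\log(1-t^2)\le t^2+t^4$ bound the display by

$$e^{a'bt^4/2}\,E\exp\{v(\|\Xi_J\|^2-a')/2\}.$$

Since $\|\Xi_J\|^2=Jw+2S$, this proves (2).

For (3), condition on the first $j-1$ layers and let $c_{kl}=u_k^T\Xi_{j-1}u_l$. These numbers have average zero and mean square $\|\Xi_{j-1}\|^2/D$. By Cauchy–Schwarz each layer contributes at most $K/(K-1)$ to $|c_{kl}|$, so $|c_{kl}|\le2(j-1)$.

For a uniform permutation $\pi$ and nonnegative functions $f_i$, Carlen, Lieb and Loss (2006) prove that $E\prod_if_i(\pi(i))\le\prod_i\{Ef_i(\pi(i))^2\}^{1/2}$. Apply this to $z'$, and then apply the Maclaurin and Jensen inequalities to $z$. For real $\lambda'$ we obtain

$$E(e^{\lambda'\langle\xi_j,\Xi_{j-1}\rangle}\mid\text{past})\le\Big(K^{-2}\sum_{k,l}e^{2\lambda'c_{kl}}\Big)^{n/2}\le\exp\{n\lambda'^2e^{4|\lambda'|(j-1)}\|\Xi_{j-1}\|^2/D\}.\tag{4}$$

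Let $S_j$ be the part of $S$ from the first $j$ layers, and let $\Gamma=4n\lambda^2e^{8\lambda J}/D$. Since $\|\Xi_{j-1}\|^2\le2a'+2S_{j-1}$,

$$Ee^{\lambda'S_j}\le e^{2a'\Gamma}Ee^{(\lambda'+2\Gamma)S_{j-1}}\qquad(0\le\lambda'\le2\lambda).$$

The hypothesis says $2J\Gamma\le\lambda$. We may therefore iterate from $j=J$ and $\lambda'=\lambda$, which gives (3). ∎

**Lemma 3:** Let $G\ne0$ be a $p\times q$ matrix and let $Z$ have independent standard normal entries. Put $A=\operatorname{tr}\{(GG^T)^2\}$ and $y=A/(pq)$. Then $Q(G+Z)=Q(G)+Q(Z)+W$, where $EQ(Z)^2\le Cp^2q^2$ and

$$EW^2\le CA^2\{(ypq)^{-1/2}+(yp)^{-1}+y^{-3/2}q^{-1/2}\}.$$

**Proof:** We have $E\operatorname{tr}\{(ZZ^T)^2\}=pq(p+q+1)$ and $E\|Z\|^4=pq(pq+2)$, so $EQ(Z)=0$. The Laplacian of $Q$ is a quadratic form invariant under left and right orthogonal transformations. It is therefore a multiple of the squared norm, and $EQ(Z)=0$ forces that multiple to vanish.

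Thus $Q$ is harmonic. The terms of its Taylor expansion about $G$ are orthogonal Hermite polynomials in $Z$, with variances $\|\nabla^jQ(G)\|^2/j!$ for $j\ge1$.

Let $\rho=\|G\|^2$, and note that $\rho^2\le pA$ and $\kappa\le3/p$. The derivatives satisfy the following bounds.

- The gradient is $4GG^TG-4\kappa\rho G$, with squared norm at most $CA^{3/2}$.
- The Hessian of the trace term is $Y\mapsto4(YG^TG+GY^TG+GG^TY)$. Hence $\|\nabla^2Q\|^2\le C(pA+\rho^2+qA+\kappa^2pq\rho^2)\le CqA$.
- Counting monomials gives $\|\nabla^4Q\|^2\le Cp^2q^2$.
- Invariance gives $\|\nabla^3Q\|^2=\rho\|\nabla^4Q\|^2/(pq)\le Cpq\sqrt{pA}$.

The term of order four is $Q(Z)$, and the terms of orders one to three make up $W$. ∎

## Proof of Theorem 1

**Proof of a):** The assumptions imply $K\le b$. There are two cases.

**Case (i): $K\le3a/4$.** Here $\psi\asymp\sqrt{abK}$. Replacing $K$ by $\min(K,\lfloor b/2\rfloor+1)$ loses at most a factor of two. Use the layered prior with $n=K$ and $v=x/J$, for a small constant $x$. Then $va'/D\le2x$ and $v^2a'^2/D\le4x^2$, and the exponent in (2) is at most $x^2+x$. Lemma 2 gives $E_0L^2\le1+Cx$.

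Complete layers have mean zero and contain at least $a/2$ of the retained rows. So after centering each column, the sum of squares is at least $cabt$. Each right singular vector of this centered matrix is uniform on the sphere. With high probability, uniformly in $b\ge2$, such a vector keeps a constant fraction of its squared length when its mean is removed. Apply Markov's inequality to the total squared singular value of the exceptions. It follows that, with high probability, $\rho\ge cabt\ge c'\sqrt{xabK}$.

**Case (ii): $K>3a/4$.** We plant correlations, in the manner of Arias-Castro, Bubeck and Lugosi (2012). Tie $m$ disjoint pairs of rows chosen uniformly at random, and let $B$ be the adjacency matrix of this matching. Draw the $K$ distinct rows independently from $N(0,tI)$. Take $\sigma^2=1-t$ and $t^2=x\log(a/m)/b$, which is at most $1/4$ for small $x$.

The table is almost surely hereditary. Also $\rho$ is bounded below by a $t\chi^2_{(K-1)d}$ variable, so $\rho\ge c\sqrt x\,\psi$ with high probability. Given $B$, the data columns are independent $N(0,I+tB)$. Against the standard normal null,

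$$E_0L^2=E\det(I-t^2BB')^{-b/2}.$$

The union of the two matchings consists of paths and even cycles, where a shared edge counts as a cycle of length two. A path contributes a factor of one. A cycle of length $2l$ contributes $(1-t^{2l})^{-b}\le(a/m)^{2x}$.

Reveal the edges of $B'$ in random order. Each is uniform among at least $a^2/8$ pairs, of which at most $m$ close a cycle. Therefore

$$E_0L^2\le\left[1+8ma^{-2}\{(a/m)^{2x}-1\}\right]^m\le e^{8x},$$

using $u^x-1\le xu$ for $u\ge1$ and $x\le1$. Taking $x$ small completes both cases.

**Proof of b):** We begin with $T_2$. Let $\Delta=\max\|g_i-g_{i'}\|^2$, so that $\Delta\ge2s$. Suppose $a\le b$, which gives $\log a\le d$. The bound

$$P\{|\log(\chi^2_d/d)|>u\}\le2e^{-cd\min(u,u^2)}$$

and a union bound show that the critical value is at most $1+C\sqrt{\log a/d}$.

Under the alternative, with high probability, $\|w_i-w_{i'}\|^2/2$ is at most $d+C\sqrt d$ for a given tied pair. It is at least $d+\Delta/4-C\sqrt d$ for a pair attaining $\Delta$. Hence $T_2$ has the required power when

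$$\Delta\ge C_0\sqrt{d\log a}.\tag{5}$$

With a larger constant, the same argument proves b) for any bounded set of pairs $(a,b)$. We may thus assume that $q$ is large.

**Case (i): $3K\le\min(a,b)$.** The mean $G$ of $R$ has rank at most $K-1\le p/3$, and $\kappa\le2.2/p$. Therefore

$$A\ge\rho^2/(K-1),\qquad A\ge Q(G)\ge\{1-\kappa(K-1)\}A\ge A/4 .\tag{6}$$

By Lemma 3 the critical value of $T_1$ is bounded. If $\rho\ge C\psi$, then $y$ is large. With high probability $Q(R)\ge A/8$ and $\|R\|^4\le C(p^2q^2+KA)$, so

$$T_1\ge c\{1/y+K/(pq)\}^{-1}.\tag{7}$$

This exceeds the critical value when $y$ and $q$ are large.

In the remaining cases $a\le b$ and $K>a/3$. Fix a small $\epsilon\le1/4$, depending on $C_0$.

**Case (ii): $a$ is bounded, or $m<a^{1-\epsilon}$, or (5) holds.** In the first two situations $\log(a/m)\ge c\log a$, so $\rho\ge C\psi$ implies (5). Thus $T_2$ suffices.

**Case (iii): $a$ is large, $m\ge a^{1-\epsilon}$ and (5) fails.** Put $\lambda_0^2=\log(ea/m)$ and $\lambda=s/\sqrt d$. We may assume $\lambda\ge C_1\lambda_0$ with $C_1$ as large as needed. For $\epsilon$ small and $a$ large,

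$$\Omega:=e^{\theta\Delta}\le a^{1/20},\qquad \theta\le1/4,\qquad\theta^2\Delta\le1/2.$$

Under the null, the terms of $T_3$ are centered and uncorrelated, with variance at most $(1+\theta^2)^d$. Its critical value is therefore at most $Cae^{\lambda_0^2/2}$. We analyze the alternative in four steps.

*Ties produce large inner products.* Given the quadruples, the contrasts are independent $N(\nu_k,I)$, with $\|\nu_k\|^2\le\Delta$ and $\sum\|\nu_k\|^2\le\rho$. Choose $\lceil m/2\rceil$ disjoint tied pairs of rows.

For such a pair $(i,i')$, let $i_1$ and $i_2$ be the rows coupled with $i$ and $i'$. Let $(i_3,i_4)$ be the other couple in the quadruple of $i$. Define

$$W=\langle g_i-g_{i_1},g_{i'}-g_{i_2}\rangle-\|g_i-g_{i_1}\|^2+\|g_{i_3}-g_{i_4}\|^2,$$

with $W=0$ unless $i$ and $i'$ lie in two different quadruples. If $i_1,\dots,i_4$ were independent and uniform, the mean would be $\|g_i\|^2-(\|g_i\|^2+s)+2s=s$. Since $|W|\le2\Delta$, the actual mean is $s+O(\Delta/a)$.

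Transposing two rows changes the sum of the $W$'s by at most $C\Delta$. The martingale that reveals the random arrangement thus bounds its variance by $Ca\Delta^2=o(m^2s^2)$. So the sum is at least $ms/4$ with high probability.

Each nonzero $W$ is a combination of five inner products $\langle\nu_k,\nu_l\rangle$, $k\ne l$, with coefficients at most four in absolute value. Each index pair is used at most four times. Hence there is a set $\mathcal P$ of at most $5m$ index pairs with $\sum_{\mathcal P}|\langle\nu_k,\nu_l\rangle|\ge cms$.

*Signs preserve these inner products.* Now let $\nu_k$ denote the rotated means, and put $e_{kj}=Ex_{kj}=2\Phi(\nu_{kj})-1$. Then $|e_{kj}|\le|\nu_{kj}|$ and $|e_{kj}-\sqrt{2/\pi}\,\nu_{kj}|\le|\nu_{kj}|^3$. Thus

$$|\langle e_k,e_l\rangle-(2/\pi)\langle\nu_k,\nu_l\rangle|\le\sum_j(\nu_{kj}^4+\nu_{lj}^4).$$

Over the rotation, the right side has mean at most $6\Delta^2/d=o(s)$. Also $E\sum_j\nu_{kj}^2\nu_{lj}^2\le3\|\nu_k\|^2\|\nu_l\|^2/d$. By Markov's inequality and $a\le b$, with high probability

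$$\theta\sum_{\mathcal P}|\langle e_k,e_l\rangle|\ge cm\lambda_0\lambda,\qquad \mathcal D:=\theta^2\sum_{k<l}\sum_je_{kj}^2e_{lj}^2\le Ca\lambda_0^2\lambda^2 .\tag{8}$$

Condition on an arrangement and a rotation satisfying (8).

*The mean.* For a pair $k<l$, write $\eta_j=\theta e_{kj}e_{lj}$ and $A_{kl}=\sum_j\operatorname{artanh}\eta_j$. We have $\sum\eta_j^2\le1/2$ and $|A_{kl}-\theta\langle e_k,e_l\rangle|\le1$. Moreover,

$$E\omega(x_k,x_l)=\prod_j(1-\eta_j^2)^{1/2}\cosh A_{kl}-1\ge\tfrac12(\cosh A_{kl}-1)-\sum_j\eta_j^2 .$$

Let $U=\sum_{k<l}(\cosh A_{kl}-1)$. Jensen's inequality and (8) give $U\ge me^{c\lambda_0\lambda}$ when $C_1$ is large. Since $m=ae^{1-\lambda_0^2}$, for any prescribed $C_2\ge1$ a large enough $C_1$ gives

$$ET_3\ge U/2-\mathcal D\ge U/4\ge C_2ae^{\lambda_0^2}.\tag{9}$$

*The variance.* Write $\omega(x,x')=\langle\phi(x),\phi(x')\rangle$. The vector $\phi(x)$ has coordinates $\theta^{|B|/2}\prod_{j\in B}x_j$, indexed by the nonempty sets $B$ of even size. Let $\bar\phi_k$ and $\Sigma_k$ be the mean and covariance of $\phi(x_k)$, and let $r_k=\sum_{l\ne k}\bar\phi_l$. Independence gives

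$$\operatorname{Var}T_3=\sum_{k<l}\operatorname{tr}(\Sigma_k\Sigma_l)+\sum_kr_k^T\Sigma_kr_k .$$

A term of the first sum is at most

$$E\{\omega(x_k,x_l)+1\}^2\le e^{\lambda_0^2}\cosh(2\theta\langle e_k,e_l\rangle)\le Ce^{\lambda_0^2}\{1+\Omega(\cosh A_{kl}-1)\}.$$

So the first sum is at most $Ce^{\lambda_0^2}(a^2+\Omega U)\le C(ET_3)^2/C_2$.

For the second sum, take a unit vector $f$, extended by zero to all sets. Expand $\langle f,\phi(x_k)\rangle$ in the orthogonal products $\prod_{j\in B}(x_{kj}-e_{kj})$. Its variance is at most

$$\sum_{B\ne\emptyset}\theta^{|B|}\Big(\sum_{B'\cap B=\emptyset}f_{B\cup B'}\,\theta^{|B'|/2}\prod_{j\in B'}e_{kj}\Big)^2 .$$

Cauchy–Schwarz with weights $2^{-|B'|}$ bounds this by

$$e^{2\theta\Delta}\sum_Bf_B^2\{(\theta+\tfrac12)^{|B|}-2^{-|B|}\}\le2\theta\Omega^2 .$$

Hence $\|\Sigma_k\|_{\rm op}\le2\theta\Omega^2$. Also $\|\bar\phi_k\|^2\le\Omega$ and $\|\sum_k\bar\phi_k\|^2\le2ET_3+a\Omega$. The second sum is therefore at most

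$$C\theta\Omega^2a(ET_3+a\Omega)\le C\theta\Omega^3(ET_3)^2,$$

and $\theta\Omega^3\to0$ as $a\to\infty$. Chebyshev's inequality and (9) finish the proof. ∎

## Proof of Theorem 2

**Proof of a):** John's statistic $U=p\operatorname{tr}\{(ZZ^T)^2\}/\|Z\|^4-1$ satisfies $qU-p\to N(1,4)$ when $p,q\to\infty$ and $p/q$ converges in $[0,1]$ (Ledoit and Wolf, 2002; Birke and Dette, 2005). Passing to subsequences shows that $T_1\to N(0,1)$ under the null.

Take any sequence in $\mathcal M_K$ with $\rho\ge r$. By (6), $Q(G)=A\{1-o(1)\}$ and $y\ge2\delta-o(1)$. Along a subsequence on which $y\to\infty$, (7) gives $T_1\to\infty$ in probability. Along one on which $y$ is bounded, $\rho=o(pq)$, and Lemma 3 gives

$$T_1=Q(Z)/(2pq)+y/2+o_P(1).$$

Thus, uniformly over the alternatives,

$$\liminf P(T_1>z)\ge\Phi(\delta-z)\quad\text{for every }z.\tag{10}$$

This proves attainability.

For the converse, fix $\delta'>\delta$ and $\eta\in(0,1)$. Use the layered prior with $n=\lceil\eta K\rceil$ and $v=2\delta'K/a$. Since $E\|\sum_{i\le a}u_{z(i)}\|^2\le a$, the two centerings remove fractions $O_P(1/a)$ and $O_P(1/b)$ of the sum of squares. Hence $\rho=abt\{1+o_P(1)\}$, which exceeds $r$ with probability tending to one.

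Each $Eu_{z(i)}u_{z(i')}^T$ is a multiple of the identity, so $\xi_j$ has covariance $(w/D)I$. Put $h=\langle\xi_1,\xi_2\rangle$ and $\tilde h=E(\langle\xi_1,\xi_3\rangle\langle\xi_2,\xi_3\rangle\mid\xi_1,\xi_2)$. Then

$$Eh^2=w^2/D\to\eta^2,\qquad E\tilde h^2=(Eh^2)^2/D .$$

Also $Eh^4=O(1)$, by (4) with $j=2$ and $\lambda'=\pm1$.

By Theorem 1 of Hall (1984), the degenerate $U$-statistic $S$ is asymptotically normal with variance $J^2Eh^2/2$ provided $(E\tilde h^2+J^{-1}Eh^4)/(Eh^2)^2\to0$. That holds here, so $vS\to N(0,2\delta'^2)$. Inequality (3) with $\lambda=2v$ makes $e^{vS}$ uniformly integrable. Now (2) yields

$$\limsup E_0L^2\le e^{\delta'^2+\delta'\eta}.$$

We conclude with the $L^2$ comparison used in small subgraph conditioning (Janson, 1995). Let $f(z)=\exp\{\delta\min(z,z_0)-\delta^2/2\}$, which is bounded and nondecreasing. For $Z_0\sim N(0,1)$, (10) gives

$$\limsup E_0\{L-f(T_1)\}^2\le e^{\delta'^2+\delta'\eta}-2Ef(\delta+Z_0)+Ef(Z_0)^2 .$$

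The right side tends to zero as $z_0\to\infty$, $\eta\to0$ and $\delta'\to\delta$. For any level $\gamma$ test $\varphi$,

$$E_0f(T_1)\varphi\le E_0\{f(T_1)-f(z_\gamma)\}_++\gamma f(z_\gamma).$$

The limit of this bound is $E\{f(Z_0);Z_0>z_\gamma\}\le\Phi(\delta-z_\gamma)$. The average power $E_0L\varphi$ differs from $E_0f(T_1)\varphi$ by an arbitrarily small amount, which proves the converse.

**Proof of b):** Let $h(u)=u-1-\log u$, so that $\Psi(x)=h\{1/(1+x)\}$. Define $\zeta(u)=\{b\,h(\min(u,1))\}^{1/2}$. Since $h(u)\ge(1-u)^2/2$ on $(0,1]$, the function $\zeta$ is $\sqrt{b/2}$-Lipschitz in $\log u$. Multiplying $u$ by $\exp\{O_P(b^{-1/2})\}$ therefore changes $\zeta$ by $O_P(1)$.

Chernoff's bound gives $P\{\zeta(\chi_b^2/b)>z\}\le e^{-z^2/2}$, and noncentrality only lowers this probability. Under the null, a union bound gives $\zeta(T_4)\le2\sqrt{\log a}+O_P(1)$. Under the alternative, a tied pair gives $\zeta(T_4)\ge\sqrt{b\Psi(x)}-O_P(1)$. Both statements are uniform, so the first limit follows.

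For the second limit, choose $t\in(0,1)$ with $b\,h(1-t)=(4-\epsilon/2)\log a$, and let $\sigma^2=1-t$. Choose a pair of rows uniformly and give it a common mean drawn from $N(0,tI/2)$. Draw the other rows independently from $N(0,tI)$. The table is almost surely hereditary.

The untied rows give $\rho/(pq)\ge\{1-o_P(1)\}x_1$, where $x_1=t/(1-t)$. As $\Psi(x)/x^2$ decreases, $(x_1/x)^2\ge(4-\epsilon/2)/(4-\epsilon)$. Hence $P(\rho\ge r)\to1$.

For the chosen pair, $(y_i+y_{i'})/\sqrt2$ is exactly standard normal. It is independent of $(y_i-y_{i'})/\sqrt2\sim N(0,(1-t)I)$. Thus $L$ is the average of pair likelihood ratios $L_{ii'}$ that depend only on the differences. Further, $L_i=E_0(L_{ii'}\mid y_i)$ is the likelihood ratio of $N(0,(1-t/2)I)$.

When $(i,i')$ is the chosen pair, $\log L_{ii'}$ has mean $(2-\epsilon/4)\log a$. By convexity of $h$, the mean of $\log L_i$ is at most half of this. Both variances are $O(\log a)$. Therefore

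$$\tilde L_{ii'}=L_{ii'}\,\mathbf 1\{L_{ii'}\le a^{2-\epsilon/8},\ \max(L_i,L_{i'})\le a^{1-\epsilon/16}\}$$

has null mean tending to one.

Under the null, disjoint pairs are independent and $E_0\tilde L_{12}^2\le a^{2-\epsilon/8}$. Conditioning on $y_1$ gives $E_0\tilde L_{12}\tilde L_{13}\le a^{1-\epsilon/16}$. The average of the $\tilde L_{ii'}$ therefore has variance $O(a^{-\epsilon/16})$, and $E_0|L-1|\to0$. ∎

## Proof of Theorem 3

Constants may now depend on $K$ and $H$. We need a polynomial that isolates a group of classes. For bounded nodes, Newton interpolation of a step function was used by Wu and Yang (2020). An extra factor below allows arbitrarily distant nodes.

**Lemma 4:** Consider at most $K$ distinct real nodes and a nonempty subset $I$ of diameter at most $K\ell$. Suppose every other node is at distance more than $\ell$ from the convex hull of $I$. Then there is a polynomial $f_0$ of degree at most $N$ that equals one on $I$ and zero at the other nodes. At every node, its derivatives of positive order are bounded by $C(\ell^{-1}+\ell^{1-K})$.

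**Proof:** The case $\ell>1$ follows from $\ell=1$ by rescaling, so let $\ell\le1$. Put the origin at a node of $I$. List the nodes of modulus greater than $2K$ as $x_1,x_2,\dots$ in order of increasing modulus, and set

$$P_1(x)=\prod_j(1-x/x_j)^{K2^{j-1}} .$$

Let $P_2$ be the monic polynomial whose roots are the remaining nodes outside $I$. Let $P_3$ interpolate $1/(P_1P_2)$ on $I$, and take $f_0=P_1P_2P_3$. It has the required values and degree.

On the convex hull of $I$, the $j$th derivative of $1/(P_1P_2)$ is bounded by $C\ell^{-j-\deg P_2}$. By Newton's formula, $P_2P_3$ has degree at most $K-1$ and coefficients bounded by $C\ell^{1-K}$. Hence $|f_0|\le C\ell^{1-K}$ on the complex unit disc about each node of modulus at most $2K$.

On the unit disc about $x_j$, the $j$th factor of $P_1$ has modulus at most $|x_j|^{-K2^{j-1}}$. The earlier factors contribute at most $C|x_j|^{K2^{j-1}-K}$, and the later ones are bounded. So the same bound on $f_0$ holds there. Cauchy's estimates complete the proof. ∎

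**Upper bound:** Theorem 1 gives $\rho^*\le C\sqrt{ab}$, which also settles bounded $a$. It remains to show that, for large $a$, the polynomial test has the required power when

$$a\min(s,s^K)\ge C\sqrt b.\tag{11}$$

The scaled row means $X_i=\sqrt b\,\bar y_{i\cdot}$ are independent $N(x_i,1)$. The margin gives $\|g_i-g_{i'}\|\le H|x_i-x_{i'}|$.

Choose a class that contributes at least $\rho/K$ to $\rho$. Let $g$ be its interaction row, and put $\ell=\|g\|/(2HK)$. Let $I$ consist of the classes linked to it by successive gaps of at most $\ell$ in $x$. Let $\pi$ be the proportion of rows in $I$. Then $\pi\|g\|^2\ge s/K$. With $e=g/\|g\|$, we have $\langle g_i,e\rangle\ge\|g\|/2$ throughout $I$.

Take $f_0$ from Lemma 4. Let $f$ be the polynomial of the same degree with $Ef(x+Z_0)=f_0(x)$ for $Z_0\sim N(0,1)$. Its Hermite expansion gives

$$\operatorname{Var}f(X_i)=\sum_{j\ge1}f_0^{(j)}(x_i)^2/j!\le C\eta^2,\qquad\eta=\ell^{-1}+\ell^{1-K}.$$

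The sum $\sum_if(X_i)\langle g_i,e\rangle$ has mean at least $a\pi\|g\|/2$ and variance at most $Cas\eta^2$. The ratio of squared mean to variance is at least $ca\min(s,s^{K-1})$, which is large by (11). Also $\sum_if(X_i)^2\le Ca(\pi+\eta^2)$ with high probability.

Given the row means, the numerator noncentrality $\Lambda$ is at least the squared length of the projection of $(\langle g_i,e\rangle)_i$ on $(f(X_i))_i$. So with high probability

$$\Lambda\ge\frac{ca\pi^2\|g\|^2}{\pi+\eta^2}\ge ca\min(\pi\|g\|^2,\pi^2\|g\|^4,\pi^2\|g\|^{2K})\ge ca\min(s,s^K).$$

The critical value of the $F$ test is at most $1+C/\sqrt d$. With high probability, the numerator mean square is at least $1+(\Lambda/2-C\sqrt d)/(Nd)$. For $a\ge2(N+1)$, the denominator mean square is likewise at most $(1+2s/d)(1+C/\sqrt d)$. The test therefore rejects when $\Lambda\ge C(\sqrt d+s)$, and this follows from (11) for large $a$.

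**Lower bound:** Let $n=\lfloor b/2\rfloor$. With independent fair signs $\varepsilon_j$, let

$$v=(\varepsilon_1,-\varepsilon_1,\dots,\varepsilon_n,-\varepsilon_n)/\sqrt{2n},$$

with a zero appended if $b$ is odd. For labels $k_i\in\{0,\dots,K-1\}$ and a number $s>0$, take $\sigma=1$ and

$$\mu_{ij}=3k_i\sqrt{s/b}\,/H+Bj+(-1)^{k_i}\sqrt s\,v_j .$$

For $B$ large, this table belongs to $\mathcal H_K(H)$. The null omits the last term. The overlap $u=\langle v,v'\rangle$ of two independent copies is an average of $n$ fair signs.

First fix $k_i=i\bmod2$. Then $\rho\ge8as/9$ and $E_0L^2=Ee^{asu}\le e^{a^2s^2/(2n)}$. This gives $\rho^*\ge c\sqrt b$, which suffices if $a$ is bounded or $b>a^2$.

Otherwise, let the $k_i$ be independent Binomial$(K-1,1/2)$ under both hypotheses, with probabilities $\pi_k$. The signs $(-1)^{k_i}$ are fair, so $\rho\ge as/2$ with high probability. After a known shift, the scaled row mean $X$ in class $k$ is $N(x_k,1)$, where $x_k=3k\sqrt s/H$.

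Let $\vartheta=E[\{E((-1)^k\mid X)\}^2]$. Bound the density of $X$ below by its $k=0$ component and expand in Hermite polynomials. For $s\le1$ this gives

$$\vartheta\le2^{K-1}\sum_{j\ge0}\frac1{j!}\Big\{\sum_k\pi_k(-1)^kx_k^j\Big\}^2\le Cs^{K-1}.$$

The second inequality holds because the inner sum is a finite difference of order $K-1$, and so vanishes for $j<K-1$.

Given $v$ and $v'$, each row contributes to $E_0L^2$ the factor

$$\cosh(su)+\vartheta\sinh(su)\le\exp(\vartheta su+s^2u^2/2),$$

by Hoeffding's lemma. Cauchy–Schwarz and the sub-Gaussian bound for $u$ then give, when $2as^2<n$,

$$E_0L^2\le\exp(a^2\vartheta^2s^2/n)\,(1-2as^2/n)^{-1/4}.$$

This is close to one for $s=c\min\{(b/a)^{1/2},(\sqrt b/a)^{1/K}\}$ with $c$ small. This choice has $s\le1$ because $b\le a^2$, and it gives the remaining term of the rate. ∎

# References

- Arias-Castro, E., Bubeck, S. and Lugosi, G. (2012). Detection of correlations. *The Annals of Statistics*, 40:412–435.
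- Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64:4872–4894.
- Birke, M. and Dette, H. (2005). A note on testing the covariance matrix for large dimension. *Statistics and Probability Letters*, 74:281–289.
- Boik, R. J. (1993). Testing additivity in two-way classifications with no replications: the locally best invariant test. *Journal of Applied Statistics*, 20:41–55.
- Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics*, 65:169–177.
- Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19:2359–2388.
- Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13:1–18.
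- Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.
- Franck, C. T., Nielsen, D. M. and Osborne, J. A. (2013). A method for detecting hidden additivity in two-factor unreplicated experiments. *Computational Statistics and Data Analysis*, 67:95–104.
- Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14:1–16.
- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 4:369–405.
- John, S. (1971). Some optimal multivariate tests. *Biometrika*, 58:123–127.
- Johnson, D. E. and Graybill, F. A. (1972). An analysis of a two-way model with interaction and no replication. *Journal of the American Statistical Association*, 67:862–868.
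- Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *Journal of Multivariate Analysis*, 10:467–498.
- Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *The Annals of Statistics*, 30:1081–1102.
- Mandel, J. (1961). Non-additivity in two-way analysis of variance. *Journal of the American Statistical Association*, 56:878–888.
- Meckes, E. (2008). Linear functions on the classical matrix groups. *Transactions of the American Mathematical Society*, 360:5355–5366.
- Milliken, G. A. and Graybill, F. A. (1970). Extensions of the general linear hypothesis model. *Journal of the American Statistical Association*, 65:797–807.
- Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *The Annals of Statistics*, 42:225–254.
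- Post, J. and Bondell, H. D. (2013). Factor selection and structural identification in the interaction ANOVA model. *Biometrics*, 69:70–79.
- Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society B*, 83:579–611.
- Tropp, J. A. (2012). A comparison principle for functions of a uniformly random subspace. *Probability Theory and Related Fields*, 153:759–769.
- Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics*, 5:232–242.
- Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *The Annals of Statistics*, 45:1920–1950.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007.
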